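\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\cdim}{\mathrm{cdim}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{example}[theorem]{Example}

\title{An effective Szpilrajn theorem: points of finite constructive
dimension in computable metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a bound on constructive dimension determines how points of a
computable metric space can be represented. For every integer $n\ge1$, the
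points of dimension less than $n$ form the union of $n+1$ sets that embed
computably in Cantor space, and all of them together embed computably in
$\R^{2n}$. Neither number can be lowered in general, and each is one more
than in classical dimension theory. The classical values $n$ and $2n-1$ hold
for all computable metric spaces relative to an oracle if and only if the
oracle computes a sequence of constructive dimension $1$.

It follows that every point of finite constructive dimension has a Turing
degree, and that the computable points of any computable metric space embed
computably in the plane. We also characterize constructive dimension by
supergales that bet on disjoint open sets, and we find the number of such
games that is needed.
\end{abstract}

\section{Introduction}

Constructive dimension was introduced by Lutz \cite{Lutz03} for infinite
binary sequences, where it measures both how well the prefixes of a sequence
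can be predicted and how well they can be compressed. It was later carried to
Euclidean space \cite{LM08}, to metric spaces with a computable nice cover by
Mayordomo \cite{May18}, and to all separable metric spaces by Lutz, Lutz and
Mayordomo \cite{LLM23}.

These extensions have to do without prefixes. The sets in a nice cover
overlap, a point has many representations, and a supergale in \cite{May18}
succeeds on a point when it succeeds on one of them. This multiplicity cannot
always be removed. Miller \cite{Mil04} found points of the Hilbert cube and
of $C[0,1]$ that have no Turing degree, meaning that no representation of the
point is computable from all the others. Kihara and Pauly \cite{KP22} traced
this phenomenon to infinite topological dimension.

In this paper we show that constructive dimension controls the multiplicity
of representations, and we obtain the exact bounds. The classical model is
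the theorem of Szpilrajn \cite{Szp37}, by which a separable metric space of
$n$-dimensional Hausdorff measure zero has topological dimension at most
$n-1$. Such a space is therefore a union of $n$ sets that embed in Cantor
space, and it embeds in $\R^{2n-1}$ \cite{HW41}. This applies to the set
$D_n(X)$ of points of constructive dimension less than $n$ in a computable
metric space $X$. The proof, however, is not effective. It cuts the space
along spheres with radii chosen outside a null set, and here that null set
may contain every computable real.

We prove that $D_n(X)$ is a union of $n+1$ sets that embed computably in
Cantor space (Theorem \ref{thdec}), and that $D_n(X)$ embeds computably in
$\R^{2n}$ (Theorem \ref{themb}). The embeddings are only required to be
defined on these sets. No compactness, completeness or covering property of
$X$ is assumed. Both bounds are optimal for $X=\R^{2n+1}$, and the oracles
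that restore either classical bound are exactly those that compute a sequence
of dimension $1$ (Theorem \ref{thopt}).

In particular, every point of finite constructive dimension has a Turing
degree. The threshold is sharp, since no computable bound $r\,g(r)$ on the
complexity at precision $r$, with $g$ nondecreasing and unbounded, has this
consequence. We also obtain a characterization of constructive dimension in
every computable metric space by supergales on systems of disjoint open sets,
with computable bounds in place of diameters (Theorem \ref{thgale}). In such
a game a point has at most one representation. A gale characterization was
asked for in \cite{LLM23}.

The closest earlier work is due to Kihara. In \cite{Kih19} he develops an
effective topological dimension for points and compares it with effective
fractal dimensions by means of a metric truth-table reducibility. In
\cite{Kih20} he shows that every $\R^m$ embeds in $\R^3$ when weak
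K\"onig's lemma fails, and leaves open whether $\R^3$ can embed in the plane.
The case $n=1$ of Theorem \ref{themb} shows that it does in the model formed
by the computable sets. Connectivity of dimension level sets in $\R^m$ was
studied in \cite{LW08,Tur11}.

Our proofs use several known ideas. Keeping the zero of a map inside a
shrinking connected set, and locating a zero by computing degrees, come from
work on the Brouwer fixed point theorem \cite{Ore63,Mil02,BLMP19}. Lemma
\ref{lecross} is a version in all dimensions, with separating open sets, of
Manukyan's constructive arcs that cross a square without a common
constructive point (see \cite{Kus99}). The approximation by nerves in general
position is that of the Menger--N\"obeling theorem \cite{HW41}.

\section{Preliminaries}

We fix the notation for computable metric spaces and constructive dimension,
and we isolate the class of maps used in our constructions.

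\begin{definition}
A {\sl computable metric space} is a metric space $(X,\rho)$ with a dense
sequence $(q_i)$ such that the distances $\rho(q_i,q_j)$ are uniformly
computable. A {\sl name} of $x\in X$ is a sequence $(i_r)$ with
$\rho(q_{i_r},x)<2^{-r}$. A {\sl rational ball} is an open ball with center
some $q_i$ and rational radius. A {\sl c.e.\ open set} is the union of a
computably enumerable family of rational balls.
\end{definition}

Throughout, $X$ is a computable metric space and $n\ge1$ is an integer. In
$\R^m$ we use the rational points and the maximum norm $|\cdot|$. Cantor
space is $\C=\{0,1\}^\infty$, and $t_+=\max(t,0)$.

\begin{definition}
Let $E\subseteq X$ be any set. A map $F$ from $E$ to a computable metric
space is {\sl computable} if one machine turns every name of every $x\in E$
into a name of $F(x)$. It is a {\sl computable embedding} if it is injective
and $F^{-1}:F(E)\to E$ is also computable.
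\end{definition}

\begin{definition}
(Miller \cite{Mil04}). A point {\sl has a Turing degree} if one of its names
is computable from each of its names.
\end{definition}

We use two standard facts. Both hold uniformly and relative to any oracle.
\begin{description}
\item[(F1)] Every c.e.\ open set is $\{a>0\}$ for a computable $1$-Lipschitz
$a:X\to[0,1]$. (For $\bigcup_iB(c_i,r_i)$ take
$a(x)=\sup_i\min(2^{-i},(r_i-\rho(x,c_i))_+)$.)
\item[(F2)] If $F$ is computable on $E$ and $V$ is c.e.\ open, then
$F^{-1}(V)=E\cap U$ for a c.e.\ open set $U$.
\end{description}

Let $\K$ denote prefix-free Kolmogorov complexity \cite{DH10}.

\begin{definition}
(\cite{LLM23}). For $x\in X$ and $r\in\N$ let
$\K_r(x)=\min\{\K(i)\mid\rho(q_i,x)<2^{-r}\}$. The {\sl constructive
dimension} of $x$ is
\[\cdim(x)=\liminf_r\frac{\K_r(x)}{r}.\]
We write $D_n(X)=\{x\in X\mid\cdim(x)<n\}$.
\end{definition}

By the Kolmogorov complexity characterization in \cite{May18}, this is the
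dimension given by a computable nice cover, provided that we can compute a
point of each set of the cover and, for each small rational ball, a bounded
list of sets of comparable diameter that cover it.

A point in an $m$-dimensional rational affine subspace of a Euclidean space
has dimension at most $m$. A point of $\R^n$ has dimension $n$ if and only if
the sequence that interleaves the binary expansions of its coordinates has
dimension $1$ \cite{LM08}. We will consider maps computable from an oracle
$A$, but $\cdim$ and $D_n(X)$ are never relativized.

\begin{definition}
A partial map $f$ from $X$ to $\R^m$ is {\sl tame} (for the oracle $A$) if it
is $A$-computable on an $A$-c.e.\ open domain, and each point of the domain
lies in a rational ball on which $f$ is defined, Lipschitz, and computable
without oracle. It is {\sl $n$-tame} if, in addition, its domain contains
$D_n(X)$.
\end{definition}

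For $A=\emptyset$, tame means computable and locally Lipschitz on a c.e.\
open set.

\begin{property}\label{prtame}
If $f$ is tame and defined at $x$, then $\cdim(f(x))\le\cdim(x)$. Tuples and
compositions of $n$-tame maps are $n$-tame.
\end{property}

\begin{proof}
There is a constant $c$ such that, for large $r$, $\rho(q_i,x)<2^{-r-c}$
implies $|f(q_i)-f(x)|<2^{-r-1}$. We can approximate $f(q_i)$ from $i$ and
$r$ without oracle, so $\K_r(f(x))\le\K_{r+c}(x)+O(\log r)$. Tuples and
compositions of tame maps are tame on their natural domains by (F2). By the
first assertion, an $n$-tame map sends $D_n(X)$ into $D_n(\R^m)$.
\end{proof}

\begin{property}\label{prcubes}
For every $m$ and $\delta>0$ there is a computable sequence of open rational
cubes that covers $D_n(\R^m)$ and whose sides $\ell_i$ satisfy
$\sum_i\ell_i^n<\delta$.
\end{property}

\begin{proof}
List the cubes $B(q_i,2^{-r})$, once for each pair with $\K(i,r)\le nr-c$.
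They cover $D_n(\R^m)$ for every constant $c$, and by Kraft's inequality the
sum is at most $2^{n-c}$.
\end{proof}

Given points $y,y'$ in an open rational cube $Q\subseteq\R^m$, the {\sl cone
map} $\kappa^Q_{y,y'}$ is the homeomorphism of $\R^m$ that is the identity
outside $Q$ and sends each segment $[y,b]$, $b\in\partial Q$, affinely onto
$[y',b]$. Its inverse is $\kappa^Q_{y',y}$. The value $\kappa^Q_{y,y'}(x)$ is
a computable and locally Lipschitz function of $(y,y',x)$.

\section{An effective decomposition theorem}\label{secdec}

The unrelativized bounds and their improvements with an oracle have the same
proofs. In Sections \ref{secdec} and \ref{secemb} we therefore fix $A$, $k$
and $N$ according to one of two cases.
\begin{description}
\item[(I)] $A=\emptyset$, $k=n+1$ and $N=2n$.
\item[(II)] $A$ computes a sequence of constructive dimension $1$, $k=n$ and
$N=2n-1$.
\end{description}

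\subsection{Moving points away from the origin}

By Brouwer's theorem, a continuous map of $\R^k$ that stays at bounded
distance from the identity has a zero. An $n$-tame map need not have one.

\begin{lemma}\label{leavoid}
There is an $n$-tame map $\psi$ from $\R^k$ to $\R^k$ such that
$|\psi(y)|\ge1$ and $|\psi(y)-y|\le2$ on its domain.
\end{lemma}

\begin{proof}
Let $G_0=(-1/2,1/2)^k$. We first find an $A$-computable sequence
$G_0\supseteq G_1\supseteq\cdots$ of nonempty connected sets, each a finite
union of open rational boxes, such that $\bigcap_t\overline{G_t}$ is disjoint
from $D_n(\R^k)$.

In case (II), $A$ computes a point of $G_0$ of dimension $n$, and we take
rational cubes that shrink to it.

In case (I), take the cubes of Property \ref{prcubes} for $m=k$ and
$\delta=1/(2k)$. Remove the closures of the first $t$ of them from $G_0$.
What remains is a finite union of open rational boxes. Choose two independent
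uniform points of $G_0$ and join them by changing one coordinate at a time.
Each of the $k$ segments lies on an axis-parallel line whose $n$ fixed
coordinates are uniformly distributed. Such a line meets a cube of side
$\ell$ with probability at most $\ell^n$. Hence the two points lie in the
same component of the remaining set with probability greater than $1/2$. This
probability is the sum of the squared volumes of the components, so one
component has volume greater than $1/2$. Call it $G_t$. We can compute it,
and $G_{t+1}\subseteq G_t$ because these two components must intersect.
Finally, $\overline{G_t}$ misses the first $t$ open cubes.

In both cases choose rational points $y_t\in G_t$, with $y_0=0$. We define
homeomorphisms $H_t$ of $\R^k$ with $H_t(y_t)=0$, starting from the identity.
Since $G_t$ is connected, we can find a finite composition $\kappa$ of cone
maps, with rational parameters and in cubes contained in $G_t$, that sends
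$y_{t+1}$ to $y_t$. Let $H_{t+1}=H_t\circ\kappa$.

Outside $G_t$, all later maps agree with $H_t$, and $H_t$ has no zero there.
So $H=\lim_tH_t$ is an $n$-tame map without zeros on the complement of
$\bigcap_t\overline{G_t}$. It is the identity outside $G_0$ and sends points
of $G_0$ into $G_0$. Take $\psi=H/\min(1,|H|)$.
\end{proof}

For rational $\varepsilon>0$ we write
$\psi_\varepsilon(y)=\varepsilon\psi(y/\varepsilon)$. This map moves points
by at most $2\varepsilon$, and its values have norm at least $\varepsilon$.

\subsection{Decomposition and Turing degrees}

\begin{theorem}\label{thdec}(Decomposition)
For every computable metric space $X$, the set $D_n(X)$ is the union of $n+1$
sets that embed computably in $\C$. If $A$ computes a sequence of dimension
$1$, it is the union of $n$ sets that embed $A$-computably in $\C$.
\end{theorem}

\begin{proof}
List the rational balls as $B(c_j,r_j)$, $j\in\N$, so that each ball occurs
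in each residue class of $j$ modulo $k$. Start with the functions
$2\rho(x,c_j)/r_j-3$. The $j$-th one is less than $-1$ on $B(c_j,r_j)$ and at
least $1$ outside $B(c_j,2r_j)$.

Let $J_1,J_2,\ldots$ list the $k$-element subsets of $\N$, and let
$\varepsilon_t=4^{-t}$. At stage $t$, replace the $k$-tuple of current
functions with indices in $J_t$ by its composition with
$\psi_{\varepsilon_t}$. By Property \ref{prtame} all functions remain
$n$-tame. The stages after $t$ change each function by at most
$2\varepsilon_t/3$ in total. Thus the functions converge on $D_n(X)$ to
uniformly $A$-computable limits $g_j$, and for $x\in D_n(X)$ we have
\begin{enumerate}
\item $g_j(x)<0$ if $x\in B(c_j,r_j)$, and $g_j(x)>0$ if
$x\notin B(c_j,2r_j)$;
\item $\max_{j\in J_t}|g_j(x)|\ge\varepsilon_t/3$ for every $t\ge1$.
\end{enumerate}
By the second property, at most $k-1$ of the numbers $g_j(x)$ vanish. So the
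$k$ sets
\[E_i=\{x\in D_n(X)\mid g_j(x)\ne0\mbox{ for all }j\equiv i\bmod k\}\]
cover $D_n(X)$. For $x\in E_i$ let $F_i(x)\in\C$ list the signs of $g_j(x)$
for $j\equiv i\bmod k$. The sign of a nonzero real can be computed, so $F_i$
is $A$-computable.

To approximate $x$ within $2^{-r}$ from $F_i(x)$, search for a negative sign
with $2r_j\le2^{-r}$ and output $c_j$. By the first property the search ends
and the answer is correct.
\end{proof}

Running the machine for $F_i^{-1}$ on the sequence $F_i(x)$ gives a name of
$x$ that depends only on $x$. So there are $n+1$ algorithms such that, for
each point of dimension less than $n$, one of them converts all names of the
point into a single name.

\begin{corollary}\label{codeg}
In a computable metric space, every point of finite constructive dimension
has a Turing degree.
\end{corollary}

Conversely, a point with a Turing degree is equivalent to a binary sequence,
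which can be padded to have dimension $0$. Among the continuous degrees of
\cite{Mil04}, the Turing degrees are therefore exactly those that contain a
point of finite dimension.

\begin{example}
Levin's neutral measures have no Turing degree \cite{DM13}. Hence each of
them has infinite constructive dimension as a point of the space of
probability measures on $\C$.
\end{example}

\begin{example}
The linear threshold in Corollary \ref{codeg} is sharp. Let $g:\N\to\N$ be
computable, nondecreasing and unbounded, and let $y\in[0,1]^\N$ have no
Turing degree \cite{Mil04}. Choose a computable increasing sequence $(m_i)$
with $g(m_i)\ge2(i+1)$. The point $x=(2^{-m_i}y_i)_i$ of the Banach space
$c_0$ is equivalent to $y$, so it has no Turing degree. At most $g(r)/2$
indices satisfy $m_i\le r$. Thus
$\K_r(x)\le(r+2)g(r)/2+O(\log r)\le r\,g(r)$ for all large $r$.
\end{example}

\section{Embedding in Euclidean space}\label{secemb}

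In case (I), Lemma \ref{leavoid} will let us approximate a map on $D_n(X)$ by
a map into an $n$-dimensional complex. General position alone would then give
an embedding in $\R^{2n+1}$. In $\R^{2n}$ two $n$-simplices can cross, and no
small continuous perturbation separates them. We first show that an $n$-tame
perturbation does.

\subsection{Removing a crossing}

In this subsection $A=\emptyset$. We write points of $\R^{2n}$ as $(p,q)$
with $p,q\in\R^n$, and we let $e_0(u)=(u,0)$ and $e_1(u)=(0,u)$.

\begin{lemma}\label{lecross}
There are disjoint c.e.\ open sets $U_0,U_1\subseteq\R^{2n}$, a c.e.\ open
set $\Omega\subseteq\R^n$ containing $D_n(\R^n)$ and $\{|u|>1/2\}$, and tame
maps $\gamma_i:\Omega\to U_i$ ($i=0,1$) such that
\[\gamma_i(u)=e_i(u)\ \mbox{ if }|u|>1/2,\qquad
|\gamma_i(u)|<1\ \mbox{ if }|u|<1.\]
\end{lemma}

At each finite stage the two sheets $\gamma_0,\gamma_1$ will be defined on
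all of $\R^n$ and will cross once. Before we fix their values on a new set of
parameters, we slide the crossing out of that set. We then reserve
neighborhoods of the fixed parts, and later slides go around them.

\begin{proof}
Let $I=(-1/2,1/2)^n$ and $Q=(-1,1)^{2n}$. Let $\Omega_t$ be the union of
$\{|u|>1/2\}$ and the first $t$ cubes of Property \ref{prcubes} for $m=n$ and
$\delta=1$. Let $\Omega=\bigcup_t\Omega_t$. Comparing volumes, we can compute
rational points $z_t\in I\setminus\overline{\Omega_t}$.

At stage $t$ we have the following computable, locally Lipschitz maps:
\begin{itemize}
\item homeomorphisms $\alpha_0,\alpha_1$ of $\R^n$ that are the identity
outside $I$, together with their inverses;
\item maps $\gamma_0,\gamma_1:\R^n\to\R^{2n}$ and $P:\R^{2n}\to\R^{2n}$;
\item a map $R:\R^{2n}\setminus\Sigma\to\R^{2n}$, where
$\Sigma=e_0\alpha_0(\overline{\Omega_t})\cup
e_1\alpha_1(\overline{\Omega_t})$.
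\end{itemize}
They satisfy these conditions for $i=0,1$.
\begin{description}
\item[(C1)] $0\notin\Sigma$, $P\circ R$ is the identity, and
$P^{-1}(Q)\subseteq Q$.
\item[(C2)] $P\gamma_i=e_i\alpha_i$ on $\R^n$, and $\gamma_i=Re_i\alpha_i$
outside $\overline{\Omega_t}$.
\item[(C3)] $P$ sends the part of $U_i$ enumerated so far into
$e_i\alpha_i(\Omega_t)$.
\end{description}
At stage $0$ the maps $\alpha_i,P,R$ are identities, $\gamma_i=e_i$, and
nothing has been enumerated. We pass to stage $t+1$ in two steps.

\medskip\noindent{\sl Sliding.}
Let $b=\alpha_1(z_{t+1})\in I$. Find a rational $\varepsilon>0$ such that
$\{|p|\le\varepsilon\}$ misses $\alpha_0(\overline{\Omega_t})$. Define
\[h(p,q)=\bigl(p,\ \kappa^I_{b,\,\min(1,|p|/\varepsilon)b}(q)\bigr).\]
This homeomorphism and its inverse are computable and locally Lipschitz. It
is the identity outside $\{|p|<\varepsilon\}\times I\subseteq Q$, so it fixes
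$e_0\alpha_0(\overline{\Omega_t})$ pointwise. Also $he_1=e_1\kappa^I_{b,0}$.

Replace $P$ by $hP$, $R$ by $Rh^{-1}$, and $\alpha_1$ by
$\kappa^I_{b,0}\alpha_1$. The new $\Sigma$ is the image under $h$ of the old
one. It omits $0$ because now $\alpha_1(z_{t+1})=0$. Keep $\alpha_0$ and
$\gamma_1$, and redefine $\gamma_0$ as $Re_0\alpha_0$ outside
$\overline{\Omega_t}$. This changes $\gamma_0$ only inside the compact set
$\{|\alpha_0(u)|\le\varepsilon\}$, which misses $\overline{\Omega_t}$. Hence
$\gamma_0$ remains computable and locally Lipschitz, and (C1)--(C3) are
preserved.

Repeat with the two sheets exchanged. Then
$\alpha_0(z_{t+1})=\alpha_1(z_{t+1})=0$. Since
$z_{t+1}\notin\overline{\Omega_{t+1}}$, conditions (C1)--(C3) now hold with
$\Omega_{t+1}$ in place of $\Omega_t$, once we enlarge $\Sigma$ and restrict
$R$ accordingly.

\medskip\noindent{\sl Reserving neighborhoods.}
Let
\[a(p)=\min\bigl(1/2,\ \dist(\alpha_0^{-1}(p),\R^n\setminus\Omega_{t+1})
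\bigr).\]
This function is positive exactly on $\alpha_0(\Omega_{t+1})$, and $a(0)=0$.
Enumerate the c.e.\ open set $P^{-1}\{(p,q)\mid|q|<a(p)\}$ into $U_0$. By
(C2) it contains $\gamma_0(\Omega_{t+1})$.

Let $c$ be the map of $\R^{2n}$ that is the identity where $|q|\ge1$ and
otherwise keeps $p$ and rescales $q$ to have norm
\[\frac{(|q|-a(p))_+}{1-a(p)}.\]
It is computable and locally Lipschitz, it fixes both coordinate planes
pointwise, and $c^{-1}(Q)\subseteq Q$. On $\R^{2n}\setminus\Sigma$ it has a
right inverse $c^*$. This is the identity where $|q|\ge1$ or
$p\notin\alpha_0(\overline{\Omega_{t+1}})$, and it rescales $q$ to have norm
$a(p)+(1-a(p))|q|$ where $0<|q|\le1$. The map $c^*$ is computable and locally
Lipschitz. It fixes the points of the two planes that are outside $\Sigma$,
and it sends the complement of the planes into itself.

Replace $P$ by $cP$ and $R$ by $Rc^*$. By the properties just listed, (C1)
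and (C2) are preserved, and so is (C3) for the sets enumerated earlier.
Condition (C3) also holds for the new set, because $c$ sends $\{|q|<a(p)\}$
into $e_0\alpha_0(\Omega_{t+1})$. Repeat with the two sheets exchanged. This
ends stage $t+1$.

\medskip
After stage $t$ the maps $\gamma_i$ never change on $\Omega_t$. Their limits
are therefore tame maps from $\Omega$ into $U_i$, equal to $e_i$ on
$\Omega_0$. If $|u|<1$ then $P\gamma_i(u)\in Q$ at every stage, so
$\gamma_i(u)\in Q$. Finally, the two planes meet only at $0\notin\Sigma$, so
(C3) shows that $U_0$ and $U_1$ are disjoint.
\end{proof}

\subsection{The embedding theorem}

We return to the two cases (I) and (II). The next property reduces the order
of a partition of unity.

\begin{property}\label{prorder}
For every $M>k$ there is an $n$-tame map $\omega$ from $\R^M$ to
$[0,\infty)^M$ such that, for each probability vector $W$ in its domain,
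$\omega(W)$ has at least one and at most $k$ nonzero coordinates, all in the
support of $W$.
\end{property}

\begin{proof}
Go through the $(k+1)$-element sets of coordinates. For the $t$-th set
$\{j_0,\ldots,j_k\}$, $t\ge1$, keep $W_{j_0}$ and replace the vector of
differences $(W_{j_l}-W_{j_0})_{1\le l\le k}$ by its image under
$\psi_{\varepsilon_t}$, where $\varepsilon_t=8^{-t}/M$. Let $\widetilde W$ be
the final vector. Each coordinate has moved by at most $2/(7M)$. The steps
after the $t$-th change a difference by at most $4\varepsilon_t/7$, so no
$k+1$ coordinates of $\widetilde W$ are equal.

Let $\theta$ be the maximum of $1/(2M)$ and the $(k+1)$-th largest coordinate
of $\widetilde W$, and put $\omega(W)_j=(\widetilde W_j-\theta)_+$. At most
$k$ of these numbers are positive, and $W_j=0$ implies $\omega(W)_j=0$. The
largest coordinate of $\widetilde W$ is at least $5/(7M)$ and exceeds the
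$(k+1)$-th largest, so $\omega(W)\ne0$.
\end{proof}

The following lemma is one step of the embedding. The two sets that it
separates may end up at distance zero. We therefore allow a tolerance $\tau$
that varies from point to point in the target space.

\begin{lemma}\label{lestep}
Let $\tau:\R^N\to[0,1]$ be computable and $1$-Lipschitz. Let $f$ be an
$n$-tame map from $X$ to $O=\{\tau>0\}$, and let $\varphi:X\to[0,1]$ be
computable and Lipschitz. Then there are an $n$-tame map $f'$, with domain
contained in that of $f$, and computable $1$-Lipschitz functions
$a_0,a_1:\R^N\to[0,1]$ such that, whenever $f'(x)$ is defined,
\begin{enumerate}
\item $|f'(x)-f(x)|\le\tau(f(x))/4$;
\item $a_0(f'(x))$ and $a_1(f'(x))$ are not both zero;
\item if $\varphi(x)=i\in\{0,1\}$ then $a_i(f'(x))=0$.
\end{enumerate}
The construction is uniform, and $a_0,a_1$ are obtained from $\tau$ alone,
without oracle.
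\end{lemma}

\begin{proof}
Consider triples $v=(j,z,i)$ with $j\in\N$, $z\in2^{-j}\Z^N$ and
$i\in\{0,1\}$. Writing $y=f(x)$, let
\[w_v(x)=\min\bigl(2^j\tau(y)-50,\ 200-2^j\tau(y)\bigr)_+\cdot
(1-2^j|y-z|)_+\cdot(1-|\varphi(x)-i|).\]
The {\sl color} of $v$ is $(j\bmod2,\ 2^jz\bmod2,\ i)$, so there are
$M=2^{N+2}$ colors. At each $x$ some weight is positive, and at most one
weight of each color is positive. On a neighborhood of $x$, only the triples
in a computable finite list can have positive weight.

Let $W(x)$ be the probability vector proportional to the total weights of the
colors. Multiply $w_v(x)$ by the coordinate of $\omega(W(x))$ that
corresponds to the color of $v$, and normalize. We obtain $n$-tame weights
$w'_v(x)$ with sum $1$. At most $k$ of them are positive, and $w'_v(x)>0$
implies $w_v(x)>0$.

If $w_v(x)>0$ then $49<2^j\tau(z)<201$. Fix a decidable set of triples,
called {\sl vertices}, that contains all triples satisfying these
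inequalities and only triples with $48<2^j\tau(z)<202$. Choose uniformly
computable points $p_v$ with $|p_v-z|\le2^{-j}$ whose coordinates are jointly
algebraically independent. By the Lindemann--Weierstrass theorem, it suffices
to add numbers $2^{-j}e^{-\sqrt\ell}$ to the coordinates of $z$, using a new
prime $\ell$ each time.

A {\sl simplex} is a nonempty set of at most $k$ vertices, any two of which
satisfy $|j-j'|\le1$ and $|z-z'|\le2^{-j}+2^{-j'}$. It has {\sl type} $i$ if
all its vertices have last entry $i$. Its {\sl hull} is the convex hull of
its points $p_v$. The support of $w'(x)$ is a simplex, and it has type $i$
when $\varphi(x)=i$.

The hull of a simplex containing $(j,z,i)$ lies within $5\cdot2^{-j}$ of $z$.
Hence $42<2^j\tau<208$ on the $2^{-j}$-neighborhood of the hull. These
neighborhoods thus form an effectively locally finite family in $O$: for each
point of $O$ we can find a ball around it and a finite list that includes all
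members meeting the ball.

A {\sl crossing} is a point common to the hulls of a simplex $\sigma_0$ of
type $0$ and a simplex $\sigma_1$ of type $1$.

\begin{claim}\label{clgen}
In case (II) there are no crossings. In case (I), the two hulls at a crossing
are $n$-dimensional, they meet transversally at a single point interior to
both, and this point lies in the hull of no other simplex.
\end{claim}

\begin{proof}[Proof of Claim \ref{clgen}]
Any $N+1$ of the points $p_v$ are affinely independent. A crossing $c$ gives
an affine dependence among at most $2k$ of them. This is impossible in case
(II), where $2k=N+1$. In case (I), $2k=N+2$, so the dependence involves all
$2k$ points and is unique up to scale. Therefore $c$ is interior to both
hulls and is the only common point of their affine spans.

Suppose that $c$ is a combination, with positive coefficients adding to $1$,
of at most $n+1$ points $p_v$. If one of them has
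$v\notin\sigma_0\cup\sigma_1$, then $p_v$ lies in an affine subspace of
dimension at most $n<N$ defined over the field generated by the coordinates
of the other vertices. This contradicts algebraic independence. Otherwise, by
uniqueness of the dependence, the vector of coefficients is an affine
combination of the barycentric coordinates of $c$ in $\sigma_0$ and in
$\sigma_1$. As it has at most $n+1$ nonzero entries, it is one of these two.
\end{proof}

By the claim and local finiteness, we can list the crossings and compute, for
each crossing $c$, a positive lower bound on its distance to all other hulls.
Choose a computable affine bijection $\Lambda_c$ of $\R^{2n}$ such that
$\Lambda_c(0)=c$ and $\Lambda_ce_i(\R^n)$ is the affine span of the hull of
$\sigma_i$. We call $\Lambda_c([-1,1]^{2n})$ the {\sl inner box} of $c$, and
$\Lambda_c((-2,2)^{2n})$ its {\sl outer box}. We scale $\Lambda_c$ so that
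the diameter of the outer box is less than a third of the distance from $c$
to the other hulls, and less than $2^{-j}$ for each vertex $(j,z,i)$ of
$\sigma_0\cup\sigma_1$. The outer boxes are then pairwise disjoint.

Let $L(x)=\sum_vw'_v(x)p_v$. If, for some crossing $c$ and some $i$, the
support of $w'(x)$ is $\sigma_i$ and $L(x)=\Lambda_ce_i(u)$ with $|u|<1$, we
put
\[f'(x)=\Lambda_c\gamma_i(u),\]
with $\gamma_i$ from Lemma \ref{lecross}, provided that $u\in\Omega$. If
there are no such $c$ and $i$, we put $f'(x)=L(x)$.

We check that $f'$ is $n$-tame. The first case is given by a c.e.\ open
condition on $w'(x)$, since the support equals $\sigma_i$ as soon as the $k$
weights of $\sigma_i$ are positive. The formula $f'=L$ is valid unless
$w'(x)$ belongs to one of the compact sets given by a support $\sigma_i$ and
$|u|\le1/2$. Avoiding these sets is also a c.e.\ open condition, because
locally only finitely many of them need to be tested. So $f'$ is patched from
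tame maps on overlapping c.e.\ open sets. In the first case $u$ is a tame
function of $x$, so $x\in D_n(X)$ implies $u\in D_n(\R^n)\subseteq\Omega$.

Each vertex in the support of $w'(x)$ satisfies
$|p_v-f(x)|\le2\cdot2^{-j}$ and $2^{-j}<\tau(f(x))/50$. Adding the diameter
of a box gives $|f'(x)-f(x)|\le3\tau(f(x))/50$. This proves assertion 1, and
shows that $f'(x)\in O$.

Let $Z_i$ be the union of the hulls of type $i$ and of all inner boxes, with
the open sets $\Lambda_c(U_{1-i}\cap(-2,2)^{2n})$ removed. By effective local
finiteness $O\setminus Z_i$ is c.e.\ open. Let $a_i$ be the function given by
(F1) for this set. We observe the following.
\begin{description}
\item[$(*)$] If $f'(x)$ is in the outer box of $c$, then for some $i$ the
support of $w'(x)$ is $\sigma_i$ and $f'(x)\in\Lambda_c(U_i)$.
\end{description}
Indeed, $L(x)$ lies in the same outer box, which meets only the hulls of
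$\sigma_0$ and $\sigma_1$. Thus $L(x)=\Lambda_ce_i(u)$ and
$f'(x)=\Lambda_c\gamma_i(u)$, also when $|u|\ge1$.

If $\varphi(x)=i$, then $f'(x)$ lies in a hull of type $i$ or in an inner
box. By $(*)$ and the disjointness of $U_0$ and $U_1$, it is not in a set
removed from $Z_i$. This proves assertion 3. Every point of $Z_0\cap Z_1$
lies in an inner box, and by $(*)$ a value of $f'$ in an inner box has been
removed from $Z_0$ or from $Z_1$. This proves assertion 2.
\end{proof}

\begin{theorem}\label{themb}(Embedding)
For every computable metric space $X$, the set $D_n(X)$ embeds computably in
$\R^{2n}$. If $A$ computes a sequence of dimension $1$, it embeds
$A$-computably in $\R^{2n-1}$.
\end{theorem}

\begin{proof}
List the rational balls as $B(c_t,r_t)$, and let
$\varphi_t(x)=\min(1,(\rho(x,c_t)/r_t-1)_+)$. Start with $f_0=0$ and
$\tau_0=1$. Apply Lemma \ref{lestep} to $\tau_t,f_t,\varphi_t$ to obtain
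$f_{t+1},a^t_0,a^t_1$, and let
\[\tau_{t+1}=\tfrac14\min\bigl(\tau_t,\max(a^t_0,a^t_1)\bigr).\]
By assertions 1 and 2 of the lemma, $\tau_{t+1}$ is positive on the image of
$f_{t+1}$, so the construction can continue.

Fix $x\in D_n(X)$ and write $\delta_t=\tau_t(f_t(x))$. Then
$|f_{t+1}(x)-f_t(x)|\le\delta_t/4$ and
$\delta_{t+1}\le\frac14\cdot\frac54\delta_t\le\delta_t/2$. Hence
$F(x)=\lim_tf_t(x)$ exists and
\[|F(x)-f_t(x)|\le\delta_t/2\le2^{-t}.\]
In particular $F$ is $A$-computable on $D_n(X)$.

Suppose that $x\in B(c_t,r_t)$, and let $y=f_{t+1}(x)$. Then
$a^t_0(y)=0<a^t_1(y)$ and $|F(x)-y|\le a^t_1(y)/8$. Both functions are
$1$-Lipschitz, so
\begin{equation}\label{eqsep}
a^t_0(F(x))<a^t_1(F(x)).
\end{equation}
In the same way, the opposite inequality holds if $x\notin B(c_t,2r_t)$. To
approximate $x$ within $2^{-r}$ from a name of $F(x)$, search for a $t$ that
satisfies (\ref{eqsep}) and $2r_t\le2^{-r}$, and output $c_t$. Thus $F$ is
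injective and its inverse is computable.
\end{proof}

\begin{corollary}
The set of computable points of any computable metric space, for instance of
$\R^3$ or of $C[0,1]$, embeds computably in $\R^2$.
\end{corollary}

\section{Optimality}

We now show that the additional piece and the additional coordinate are
necessary. We use the following theorem, due to Conway and Gordon
\cite{CG83} and Sachs for $n=2$; see \cite{Tan00} for higher dimensions.
\begin{quote}
For every embedding in $\R^{2n-1}$ of the $(n-1)$-skeleton of a
$(2n+1)$-simplex, there are two disjoint $n$-faces whose boundaries have
images with odd linking number.
\end{quote}
For $n=1$ it says that four points on a line form two interlaced pairs. The
statement for continuous injections follows from the piecewise linear one by
approximation in general position.

We also use the standard fact that degrees and linking numbers, when defined,
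can be computed for computable maps on rational polyhedra. One computes a
modulus of continuity and a positive lower bound for the relevant distance,
and then passes to a piecewise linear approximation (compare
\cite{Mil02,BLMP19}). This fact relativizes.

\begin{lemma}\label{lelower}
Let $A$ be any oracle, and let $E\subseteq\R^{2n+1}$ contain all points of
dimension at most $n-1$. Suppose that one of the following holds.
\begin{description}
\item[(a)] $E$ is a union of $n$ sets that embed $A$-computably in $\C$.
\item[(b)] There is an $A$-computable injection $F:E\to\R^{2n-1}$.
\end{description}
Then there is an $A$-computable point $z\notin E$ in some $n$-dimensional
rational affine subspace.
\end{lemma}

\begin{proof}
Assume (a), with sets $E_1,\ldots,E_n$ and embeddings $F_i$. For $x\in E_i$,
run the machine for $F_i^{-1}$ on the sequence $F_i(x)$ until it outputs a
rational point within $1/2$ of $x$. Call $x$ positive if the $i$-th
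coordinate of this point is at least $0$, and negative otherwise. This is an
$A$-computable function of $x\in E_i$. By (F2), the two classes are the
traces on $E_i$ of $A$-c.e.\ open sets $V_i^+$ and $V_i^-$. We may assume
that $V_i^+\subseteq\{x_i>-1/2\}$ and $V_i^-\subseteq\{x_i<1/2\}$.

Let $v_i^\pm$ be the functions given by (F1), and let $g_i=v_i^+-v_i^-$. Then
$g_i\ne0$ on $E_i$, $g_i\ge0$ where $x_i=1$, and $g_i\le0$ where $x_i=-1$.
Consider $g=(g_1,\ldots,g_n)$ on the cube $[-1,1]^n\times\{0\}$. It has no
zero in $E$, and $E$ contains the boundary of every dyadic subcube. On the
boundary of the whole cube, the straight-line homotopy from $g$ to the
identity avoids $0$, so $g$ has degree $1$. Degree is additive under
subdivision. Hence $A$ computes a nested sequence of dyadic subcubes of
nonzero degree that shrinks to a point $z$. Each of them contains a zero of
$g$, so $g(z)=0$ and $z\notin E$.

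Assume (b). The $(n-1)$-skeleton of a rational $(2n+1)$-simplex is contained
in $E$. So this simplex has disjoint $n$-faces $\sigma,\sigma'$ such that
$F(\partial\sigma)$ and $F(\partial\sigma')$ have odd linking number. For
each $n$-simplex $T$ in an iterated barycentric subdivision of $\sigma$, we
have $\partial T\subseteq E$. The linking number modulo $2$ of
$F(\partial T)$ and $F(\partial\sigma')$ is thus defined. It is
$A$-computable and additive under subdivision. Hence $A$ computes a nested
sequence of such simplices, with odd linking numbers, that shrinks to a point
$z\in\sigma$.

Suppose that $z\in E$. Then $F(z)\notin F(\partial\sigma')$. By continuity at
$z$, for small $T$ in the sequence the set $F(\partial T)$ lies in a ball
disjoint from $F(\partial\sigma')$. Its linking number is then zero, a
contradiction.
\end{proof}

\begin{theorem}\label{thopt}(Optimality)
The set of points of $\R^{2n+1}$ of dimension at most $n-1$ is not a union of
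$n$ sets that embed computably in $\C$, and it has no computable injection
into $\R^{2n-1}$. Moreover, the following are equivalent for each $n\ge1$ and
each oracle $A$.
\begin{enumerate}
\item $A$ computes a sequence of constructive dimension $1$.
\item For every computable metric space $X$, $D_n(X)$ is a union of $n$ sets
that embed $A$-computably in $\C$.
\item For every computable metric space $X$, $D_n(X)$ embeds $A$-computably
in $\R^{2n-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Computable points have dimension $0$, so the first statement follows from
Lemma \ref{lelower} with $A=\emptyset$. Theorems \ref{thdec} and \ref{themb}
show that 1 implies 2 and 3. If 2 or 3 holds, apply Lemma \ref{lelower} to
$E=D_n(\R^{2n+1})$. Rational affine coordinates of $z$ in its subspace give
an $A$-computable point of $\R^n$ of dimension $n$, and this implies 1.
\end{proof}

\section{Supergales on disjoint sets}

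We finish by returning to prediction. We use the supergale inequality of
\cite{May18}, with computable upper bounds in place of diameters, and we
require the possible outcomes of each bet to be disjoint open sets. Small
sets of this kind cannot cover a connected space, so several games are
needed.

\begin{definition}
A {\sl disjoint system} in $X$ consists of uniformly c.e.\ open sets $U_w$,
$w\in\N^*$, and a computable function $r:\N^*\to\N$. For the empty string
$\lambda$ we require $U_\lambda=X$ and $r(\lambda)=0$. For each $w$, the sets
$U_{wi}$, $i\in\N$, are pairwise disjoint subsets of $U_w$ with
$\diam(U_{wi})\le2^{-r(wi)}$.
\end{definition}

\begin{definition}
An {\sl $s$-supergale} on a disjoint system is a function
$d:\N^*\to[0,\infty)$ such that, for every $w$,
\[d(w)\,2^{-sr(w)}\ge\sum_id(wi)\,2^{-sr(wi)}.\]
It {\sl succeeds} on $x$ if it is unbounded along an infinite branch all of
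whose sets contain $x$. There is at most one such branch.
\end{definition}

\begin{theorem}\label{thgale}(Supergale characterization)
Let $X$ be a computable metric space, let $s>0$ be rational, and let
$n=\lceil s\rceil$.
\begin{enumerate}
\item If a lower semicomputable $s$-supergale on a disjoint system succeeds
on $x$, then $\cdim(x)\le s$.
\item There are $n+1$ disjoint systems, each with a computable $s$-supergale,
such that on every $x$ with $\cdim(x)<s$ one of the supergales succeeds.
\item For $X=\R^{2n+1}$ this cannot be done with $n$ systems.
\end{enumerate}
\end{theorem}

\begin{proof}
For assertion 1, let $m(w)=d(w)2^{-sr(w)}$. This function does not increase
along branches, and its sum over any antichain is at most $d(\lambda)$. On a
successful branch there are therefore strings $w$ with $d(w)\ge1$ and
$l=r(w)$ arbitrarily large. Let $w'$ be the shortest prefix of $w$ with
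$r(w')\ge l$. The strings that are minimal with this property form an
antichain, computable uniformly in $l$. By the coding theorem,
\[\K(w')\le-\log m(w')+O(\log l)\le sl+O(\log l).\]
From $w'$ we can find some $q_j\in U_{w'}$, and $\rho(q_j,x)\le2^{-l}$. Hence
$\cdim(x)\le s$.

For assertion 2, list without repetition the programs $\pi_0,\pi_1,\ldots$ of
the universal prefix-free machine that output a pair $(j_i,l_i)$ of natural
numbers. Let $B_i=B(q_{j_i},2^{-l_i-1})$. Put $d(\lambda)=1$, and for
$w=i_1\ldots i_t$ put
\[r(w)=l_{i_t},\qquad d(w)=2^{sr(w)-|\pi_{i_1}|-\cdots-|\pi_{i_t}|}.\]
Kraft's inequality gives the supergale inequality.

By Theorem \ref{thdec}, the points of dimension less than $s$ form a union of
$n+1$ sets that embed computably in $\C$. Let $E$ be one of them, with
embedding $F$. For $x\in E$, the numbers $sl_i-|\pi_i|$ with $x\in B_i$ are
unbounded above. From the sequence $F(x)$ we compute a name of $x$, and with
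it we search successively for $i_1,i_2,\ldots$ such that $x\in B_{i_t}$ and
$d(i_1\ldots i_t)\ge2^t$. The branch found depends only on $F(x)$, so it is a
computable function of $x\in E$.

By (F2) and (F1), there are uniformly computable functions $v_w:X\to[0,1]$
such that, for $x\in E$, $v_w(x)>0$ exactly when $w$ is a prefix of the
branch of $x$. Define $U_\lambda=X$ and
\[U_{wi}=U_w\cap B_i\cap
\Bigl\{2^{-i}v_{wi}>\sup_{j\ne i}2^{-j}v_{wj}\Bigr\}.\]
This is a disjoint system. Each $x\in E$ belongs to all the sets along its
branch, so $d$ succe, as required, on $E$.

For assertion 3, consider the success set of an $s$-supergale. The branch of
one of its points can be computed from any name. Since $r$ is unbounded on
that branch, the branch in turn computes a name. So the success set embeds
computably in $\N^\infty$, and hence in $\C$. As $n-1<s$, the assertion
follows from Theorem \ref{thopt}.
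\end{proof}

\begin{corollary}
For every point $x$ of a computable metric space, $\cdim(x)$ is the infimum
of the rational $s>0$ such that a computable $s$-supergale on some disjoint
system succeeds on $x$, where $\inf\emptyset=\infty$.
\end{corollary}

\section{Further directions}

Every finite stage of our embedding is tame, but the limit need not be, and
we do not know whether an embedding of $D_n(X)$ in $\R^{2n}$ can be made to
preserve the dimension of each point. Our constructions also use unbounded
searches. It remains to determine how many pieces and how many coordinates
are needed when both the dimension and the embeddings are resource-bounded.

\begin{thebibliography}{99}

\bibitem{BLMP19} V. Brattka, S. Le Roux, J. S. Miller and A. Pauly.
Connected choice and the Brouwer fixed point theorem.
{\em J. Math. Log.} 19, 2019.

\bibitem{CG83} J. H. Conway and C. McA. Gordon. Knots and links in spatial
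graphs. {\em J. Graph Theory} 7:445--453, 1983.

\bibitem{DM13} A. R. Day and J. S. Miller. Randomness for non-computable
measures. {\em Trans. Amer. Math. Soc.} 365:3575--3591, 2013.

\bibitem{DH10} R. G. Downey and D. R. Hirschfeldt. {\em Algorithmic
Randomness and Complexity}. Springer, 2010.

\bibitem{HW41} W. Hurewicz and H. Wallman. {\em Dimension Theory}.
Princeton University Press, 1941.

\bibitem{Kih19} T. Kihara. On a metric generalization of the $tt$-degrees and
effective dimension theory. {\em J. Symb. Log.} 84, 2019. arXiv:1803.03753.

\bibitem{Kih20} T. Kihara. The Brouwer invariance theorems in reverse
mathematics. {\em Forum Math. Sigma} 8, 2020.

\bibitem{KP22} T. Kihara and A. Pauly. Point degree spectra of represented
spaces. {\em Forum Math. Sigma} 10, 2022. arXiv:1405.6866.

\bibitem{Kus99} B. A. Kushner. Markov's constructive analysis; a
participant's view. {\em Theoret. Comput. Sci.} 219:267--285, 1999.

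\bibitem{Lutz03} J. H. Lutz. The dimensions of individual strings and
sequences. {\em Inform. and Comput.} 187:49--79, 2003.

\bibitem{LLM23} J. H. Lutz, N. Lutz and E. Mayordomo. Extending the reach of
the point-to-set principle. {\em Inform. and Comput.} 294, 2023.
arXiv:2004.07798.

\bibitem{LM08} J. H. Lutz and E. Mayordomo. Dimensions of points in
self-similar fractals. {\em SIAM J. Comput.} 38:1080--1112, 2008.

\bibitem{LW08} J. H. Lutz and K. Weihrauch. Connectivity properties of
dimension level sets. {\em Math. Log. Q.} 54:483--491, 2008.

\bibitem{May18} E. Mayordomo. Effective Hausdorff dimension in general metric
spaces. {\em Theory Comput. Syst.} 62:1620--1636, 2018.

\bibitem{Mil02} J. S. Miller. {\em $\Pi^0_1$ Classes in Computable Analysis
and Topology}. PhD thesis, Cornell University, 2002.

\bibitem{Mil04} J. S. Miller. Degrees of unsolvability of continuous
functions. {\em J. Symb. Log.} 69:555--584, 2004.

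\bibitem{Ore63} V. P. Orevkov. A constructive map of the square into itself
which moves every constructive point. {\em Dokl. Akad. Nauk SSSR}
152:55--58, 1963.

\bibitem{Szp37} E. Szpilrajn. La dimension et la mesure. {\em Fund. Math.}
28:81--89, 1937.

\bibitem{Tan00} K. Taniyama. Higher dimensional links in a simplicial complex
embedded in a sphere. {\em Pacific J. Math.} 194:465--467, 2000.

\bibitem{Tur11} D. Turetsky. Connectedness properties of dimension level
sets. {\em Theoret. Comput. Sci.} 412:3598--3603, 2011.

\end{thebibliography}

\end{document}
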